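# Recommending without Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

A new service can personalize by looking at what an established service already recommends. In the bandit model of this idea due to Durvasula, Wang and Kominers, every user must also rate the recommended item, and the item and rating together reveal her entire source preference vector. We determine how much of this disclosure is necessary when the source recommendation determines the best target arm.

Statistically, none is: with $U$ users and $H$ rounds, recommendations alone give regret of order $\sqrt H$. Computationally, disclosure is essential. If the agent may question $Q$ users under $\varepsilon$-local differential privacy, the best regret attainable in polynomial time is

$$\sqrt H+\sqrt{UH}\,\min\Big\{1,\ \frac1Q+\frac{1}{2\sinh(\varepsilon/2)\sqrt Q}\Big\},$$

up to factors polynomial in the dimensions and $\log H$. Our algorithm asks each surveyed user one yes-or-no question. The matching lower bound assumes the hardness of Learning with Errors and allows arbitrary adaptive questions about a user's personal data.

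## 1 Introduction

Personalization usually requires personal data. Durvasula, Wang and Kominers [1] proposed that a new *target* service rely instead on the recommendations of an existing *source* service. These can be collected passively, for instance by logging advertisements. Their agent, however, also receives each user's exact rating of the recommended item, and its first step is to reconstruct the source's preference vector for that user. This leaves open whether one can recommend with recommendations alone.

Consider a podcast service that sees which film a video service suggests to each user. The film shows the direction of her taste but not its intensity: an enthusiast and a nearly indifferent viewer receive the same suggestion. Intensity appears irrelevant, since both should also receive the same podcast. But it multiplies every reward from which the podcast service must learn how films relate to podcasts.

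We show that this missing number is statistically free and computationally expensive, and we find the exchange rate between disclosure and regret. With $U$ users and $H$ rounds, and ignoring factors polynomial in the dimensions and $\log H$, the optimal regret is as follows.

| Access beyond recommendations | Unbounded time | Polynomial time |
|---|---|---|
| None | $\sqrt H$ | $\sqrt{UH}$ |
| All personal data of $Q\ge1$ users | $\sqrt H$ | $\sqrt H+\sqrt{UH}/Q$ |
| $\varepsilon$-private answers from $Q$ users, $\varepsilon\le1$ | $\sqrt H$ | $\sqrt{UH}\min\{1,1/(\varepsilon\sqrt Q)\}$ |

The rate $\sqrt{UH}$ is what one gets by ignoring the source. To remove the dependence on $U$, an efficient agent must question about $\sqrt U$ users, and this suffices. At a constant privacy level, the number rises to about $U$.

The algorithm combines a one-bit survey with a cutting-plane method. It needs no beta period, no conditioning assumptions, and no distribution on users or arms. The lower bound hides a lattice problem in a subpopulation that is large enough to matter for regret and too small for a survey to detect.

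Section 2 gives the model and related work. Section 3 treats unbounded agents, Section 4 gives the efficient algorithm, and Section 5 shows that it is optimal. Section 6 concludes.

## 2 Preliminaries

### 2.1 Framework

We use the one-source, one-target model of [1]. User $u\in[U]$ has personal data $\theta^u$. Unknown matrices $A$ and $B$ map it to a source parameter $A\theta^u\in\mathbb R^a$ and a target parameter $B\theta^u\in\mathbb R^b$. The source's arms form the unit ball, so its *recommendation* and the user's *rating* of it are

$$\alpha^u=A\theta^u/\|A\theta^u\|,\qquad \beta^u=\|A\theta^u\|\in(0,1].$$

Our agent is given the recommendations but not the ratings.

There are $H\ge U$ rounds. In round $h$, user $u_h$ arrives with a finite decision set $\mathcal A_h$ in the unit ball of $\mathbb R^b$. The agent chooses $x_h\in\mathcal A_h$ and observes $X_h=\langle x_h,B\theta^{u_h}\rangle+\eta_h$. The $\eta_h$ are i.i.d., centered and 1-subgaussian. The users, arrivals and decision sets are arbitrary but fixed in advance. The regret is

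$$R_H=\mathbb E\sum_{h=1}^H\max_{x\in\mathcal A_h}\langle x-x_h,B\theta^{u_h}\rangle .$$

We assume $\operatorname{Row}(B)\subseteq\operatorname{Row}(A)$, which is common information $\kappa=1$ in the terminology of [1]. This is the only case in which a source can change the worst-case dependence on $U$ and $H$. Otherwise $B\theta^u$ can vary while $A\theta^u$ stays fixed, so each user can pose an independent two-armed problem, forcing regret $\Omega(\sqrt{UH})$ even with all ratings. We write $B=DA$ and normalize $\|D\|_{\rm op}\le1$. Thus

$$B\theta^u=\beta^uD\alpha^u. \tag{1}$$

**Disclosure.** A *question* is a randomized circuit that a user evaluates on $(\theta^u,\beta^u)$. Its privacy level is $\varepsilon'$ if changing the input changes the probability of each answer by a factor of at most $e^{\varepsilon'}$.

For $0\le Q\le U$ and $\varepsilon\in(0,\infty]$, a *$(Q,\varepsilon)$-agent* may adaptively put any number of questions to at most $Q$ distinct users. The levels of the questions put to each user must sum to at most $\varepsilon$. Define

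$$\sigma=\frac1{2\sinh(\varepsilon/2)},\qquad \rho=\min\Big\{1,\frac1Q+\frac{\sigma}{\sqrt Q}\Big\},\qquad \Phi=\sqrt H+\rho\sqrt{UH},$$

with $\sigma=0$ if $\varepsilon=\infty$ and $\rho=1$ if $Q=0$.

Polynomial time means polynomial in $a$, $b$, $H$ and $\max_h|\mathcal A_h|$, and includes writing down the questions. An efficient agent reads polynomially many bits of each real number. We suppress the exponentially small errors of working at this precision.

Two baselines frame the problem. All proofs are in Appendix A.

**Proposition 1 (Baselines).** *Running LinUCB separately for each user has regret $O(b\sqrt{UH}\log 2H)$. For every $a$ and every agent, even one given all personal data, some instance with $A=I_a$, $b=1$, arms $\{\pm1\}$ and Gaussian noise has $R_H\ge\sqrt H/4$.*

### 2.2 Related Work

**Transfer between bandits.** The analysis in [1] uses all ratings, an initial beta group, and lower bounds on singular values. Given all ratings, (1) is an ordinary linear bandit of dimension $ab$. Work on shared representations [4, 5, 6] has no source recommendation, and its regret necessarily contains a term of order $\sqrt{UH}$. In contextual recommendation [7], the learner observes optimal arms for the very parameter it must learn.

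**Unknown reward scales.** Lykouris, Mirrokni and Paes Leme [8] study adversarially scaled rewards without contexts. Diakonikolas, Kontonis, Tzamos and Zarifis [9] give an efficient contextual algorithm when a linear score only ranks the rewards. Their guarantee is an advantage over random play, rather than vanishing regret.

**Massart noise.** With two arms, one visit per user and no questions, our problem is closely related to learning halfspaces with Massart noise. Statistical query lower bounds for that problem appear in [10, 11]. Diakonikolas, Kane, Manurangsi and Ren [12] proved hardness from subexponential Learning with Errors (LWE). Our Lemma 6 follows their template: rejection sampling, a mixture of lattice spacings as in [11], and a polynomial lifting. We prove a version with the margin and noise properties we need. The main contributions here are the tight dependence on repeat visits, disclosure and privacy, and the algorithm attaining it.

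**Other tools.** Theorem 2 applies exponential weights for linear bandits [13]. The efficient algorithm uses randomized response [14], inverse-probability weighting, and the most-uncertain-pair rule from dueling bandits [15]. The lower bound uses a privacy contraction argument in the spirit of [16], moment matching for Gaussian mixtures [17], and interpolation at squares as in [18].

## 3 No Ratings, Unbounded Time

**Skyline Regret Bound.** By (1), the best arm depends only on $D\alpha^u$. An agent can therefore treat each candidate matrix as an expert and never estimate a rating.

**Theorem 2 (Skyline Regret).** *There is an agent that asks no questions and has*

$$R_H\le 6b\sqrt{aH\log 3H}+2 .$$

This agent maintains up to $(3H)^{ab}$ experts. The next two sections determine what a polynomial-time agent needs in order to compete with it.

## 4 Few Answers, Polynomial Time

**Theorem 3 (Upper Bound).** *For all $Q$ and $\varepsilon$ there is a polynomial-time $(Q,\varepsilon)$-agent with*

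$$R_H=O\big((ab)^9\log^7(2H)\cdot\Phi\big).$$

*It asks each surveyed user one binary question. Neither the choice of users nor the questions depend on rewards or earlier answers.*

Let $d=ab$, $w=\operatorname{vec}(D)$ and $z_h(x)=\operatorname{vec}(x(\alpha^{u_h})^\top)$. Then $\|w\|^2\le d$, and arm $x$ has mean reward $\beta^{u_h}\langle z_h(x),w\rangle$.

A single reward gives no usable linear equation in $w$, because its coefficient $\beta^{u_h}$ is unknown. A weighted sum of many rewards does, because its coefficients are population totals that a survey can estimate. We choose the weights so that a coarse relative estimate of these totals is enough. We also truncate each user's contribution near the regret she would suffer if served alone, so that a few unsurveyed users cannot dominate the totals.

For a large absolute constant $C$, set

$$L=\lceil C\log 2H\rceil,\quad J=dL,\quad r_0=\sqrt{5J},\quad \Delta=r_0d,\quad \Lambda=40bL,$$

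$$K=16\Delta\Lambda,\qquad M=KL\Phi,\qquad \Gamma=2500\Delta^2J^2M .$$

If $Q<L$ or $\rho=1$, separate copies of LinUCB already satisfy Theorem 3. Otherwise we proceed as follows.

**The Survey.** Let $n_u$ count the visits of $u$ so far, and put

$$p_u=\min\Big\{1,\ \frac Q2\sqrt{\frac{n_u}{UH}}\Big\}.$$

For each user, independently draw $\xi_u$ uniformly from $[0,1]$ and $\tau_u\in[0,1]$ with density $\gamma(\tau)=[(\tau+1/H)\log(1+H)]^{-1}$. The first time that $\xi_u\le p_u$, ask whether $\beta^u\ge\tau_u$. The user flips her answer with probability $1/(1+e^\varepsilon)$. If the budget $Q$ would be exceeded, stop asking and play arbitrarily.

Let $\chi_u$ be the affine function of the answer whose mean is the true bit. Given that bit, its variance is $\sigma^2$, and $|\chi_u|\le1+\sigma$. For every $t\in[0,1]$,

$$\hat\beta_u(t)=\frac{\mathbf 1\{\xi_u\le p_u\}}{p_u}\cdot\frac{\mathbf 1\{\tau_u\le t\}}{\gamma(\tau_u)}\,\chi_u$$

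is observable and has mean $\min\{\beta^u,t\}$.

**Learning from Aggregated Rewards.** The agent keeps a list of measurements $(\phi,f)\in\mathbb R^d\times\mathbb R$, initially empty, and works in epochs.

1. At the start of an epoch, set $V=I+\sum\phi\phi^\top$ and $\hat w=V^{-1}\sum f\phi$. Reset $g\in\mathbb R^d$ and all $W_u\in\mathbb R$ and $N_u\in\mathbb R^{d\times d}$ to zero. For each user, restart a ridge regression in $\mathbb R^b$, with Gram matrix $S_u=4I$ and estimate $\hat\theta_u=0$.

2. In round $h$, with $u=u_h$, define the widths
$$\omega(v)=r_0\|z_h(v)\|_{V^{-1}},\qquad \omega'(v)=13\sqrt{bL}\,\|v\|_{S_u^{-1}}.$$
Call $x\in\mathcal A_h$ *plausible* if for every $x'\in\mathcal A_h$,
$$\langle z_h(x'-x),\hat w\rangle\le\omega(x'-x)\quad\text{and}\quad\langle x'-x,\hat\theta_u\rangle\le\omega'(x'-x).$$
If there is no such arm, declare the first arm plausible.

3. Among plausible arms, let $(x^1,x^2)$ maximize $\omega(x^1-x^2)$ and let $(x^3,x^4)$ maximize $\omega'(x^3-x^4)$. Break ties deterministically. Play $x^{I_h}$, with $I_h$ uniform on $\{1,2,3,4\}$. Set
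$$y=4X_h(\mathbf 1_{I_h=1}-\mathbf 1_{I_h=2}),\qquad y'=4X_h(\mathbf 1_{I_h=3}-\mathbf 1_{I_h=4}).$$

4. Add $(x^3-x^4,y')$ to the regression of user $u$. Let $z=z_h(x^1-x^2)$ and $\zeta=V^{-1/2}z/\|z\|_{V^{-1}}$, with $\zeta=0$ if $z=0$. Add $y\zeta$ to $g$, add $\zeta z^\top$ to $N_u$, and add $\omega(x^1-x^2)$ to $W_u$.

5. Over all users with $W_u>0$, compute
$$t_u=\min\Big\{1,\frac{K\sqrt{n_u}}{W_u}\Big\},\qquad \hat m=\sum_u\hat\beta_u(t_u)W_u,\qquad \hat N=\sum_u\hat\beta_u(t_u)N_u .$$
If $\hat m\ge\Gamma$, choose $i$ maximizing $(\hat NV^{-1/2})_{ii}$ and let $\hat N_i$ be row $i$ of $\hat N$. Round the entries of $\frac{2\Delta}{\hat m}(\hat N_i,g_i)$ to the nearest multiples of $1/d$. Append the result to the list and begin a new epoch.

The rounding limits how much the agent's state can depend on the survey. This is what allows one answer to be reused in every epoch.

## 5 Arbitrary Questions, Polynomial Time

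**The Hardness Assumption.** In dimension $k$, fix a prime $q\in[k^6,2k^6]$. Let $\mathcal G$ be the discrete Gaussian of width $10\sqrt k$ conditioned on $[-k,k]$. The conditioning changes it by $2^{-\Omega(k)}$ in total variation.

For a secret $s\sim\mathcal G^k$, an LWE sample is $(\mathbf a,\langle\mathbf a,s\rangle+e\bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^k$ and $e\sim\mathcal G$. This is the standard short-secret form [19, 20]. The *LWE assumption* says that polynomial-size circuits distinguish such samples from uniform ones with only negligible advantage. The *subexponential* version says that, for some $c_0>0$, circuits of size $2^{k^{c_0}}$ have advantage at most $2^{-k^{c_0}}$.

**Theorem 4 (Lower Bound).** *Let $k$ be sufficiently large and $U\le H\le2^k$. Suppose a $(Q,\varepsilon)$-agent with running time $T$ has*

$$R_H\le k^{-26}\rho\sqrt{UH}$$

*on every instance with $a=k^2+1$, $A=I_a$, $b=1$, arms $\{\pm1\}$ and standard Gaussian noise. Then LWE samples in dimension $k$ can be distinguished from uniform with advantage $k^{-5}/5$ in time $\operatorname{poly}(k,H,T)$.*

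**Corollary 5 (Tightness).** *Assume LWE, and fix a polynomial-time agent and $c>0$. For all large $H$ and all $U,Q,\varepsilon$ for which it is a $(Q,\varepsilon)$-agent, some instance with $b=1$ and $a\le H^c$ has $R_H\ge\Phi/H^c$. Under subexponential LWE, both occurrences of $H^c$ can be replaced by a fixed power of $\log H$.*

In these instances the agent sees $\theta^u/\|\theta^u\|$. It can therefore compute the recommendation of any other linear service whose matrix and catalogue it knows, so adding such sources does not help.

**A Hidden Halfspace.** The reduction begins with a hard prediction problem.

**Lemma 6.** *For large $k$, there is a sampler running in expected polynomial time that turns its input samples into i.i.d. pairs $(\alpha,Y)$, where $\alpha\in\mathbb R^{k^2+1}$ is a unit vector and $Y=\pm1$. On uniform input, $Y$ is independent of $\alpha$ and $\mathbb EY\ge0$. On LWE input with any secret, there is a unit vector $w$ such that:*

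1. *$|\langle w,\alpha\rangle|\ge k^{-10}$ almost surely;*
2. *$Y=-1$ whenever $\langle w,\alpha\rangle<0$;*
3. *$\eta(\alpha):=\Pr(Y=-1\mid\alpha)\le1/(3k)$ whenever $\langle w,\alpha\rangle>0$;*
4. *$\Pr(\langle w,\alpha\rangle<0)\ge k^{-5}$.*

**Simulating Users.** Two obstacles separate this lemma from Theorem 4. The first is that the reduction must answer questions about ratings that depend on the secret. We make all but a small fraction of users nearly indifferent, and show that answering as if everyone were indifferent goes unnoticed.

The second is that the reduction has one noisy label per user but must produce many rewards with a common mean of the correct sign. The next lemma lets us disguise a small chance of the wrong sign as variation in intensity. Let $\nu_0$ be uniform on $\{2j^2-1:1\le j\le k\}$.

**Lemma 7.** *For $0\le\eta\le1/(3k)$, there is a probability measure $\nu_\eta$ on the support of $\nu_0$ whose first $k-1$ moments equal those of $(1-\eta)\nu_0+\eta\delta_{-1}$.*

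## 6 Conclusion

When the source task covers the target, recommendations contain all the information a new service needs. Extracting it efficiently requires further disclosure, at the rate given by $\Phi$. One randomized bit from each surveyed user attains this rate, and arbitrary interactive questioning cannot improve it.

The tightness concerns $U$, $H$, $Q$ and $\varepsilon$. Our dimension factors are large, and we have not optimized them. The privacy guarantee covers the additional answers, while recommendations and target rewards remain visible, as in [1]. The hardness is conditional and worst-case, so it leaves room for efficient methods without ratings on structured populations.

## References

[1] N. Durvasula, F. Wang, S. D. Kominers. Recommending with recommendations. arXiv:2112.00979, 2021.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

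[3] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[4] J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.

[5] J. Yang, Q. Lei, J. D. Lee, S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

[6] T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

[7] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819, 2021.

[8] T. Lykouris, V. Mirrokni, R. Paes Leme. Bandits with adversarial scaling. arXiv:2003.02287, 2020.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

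[10] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. NeurIPS, 2020.

[11] I. Diakonikolas, D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT, 2022.

[12] I. Diakonikolas, D. M. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

[13] S. Bubeck, N. Cesa-Bianchi, S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[14] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.

[15] A. Saha. Optimal algorithms for stochastic contextual preference bandits. NeurIPS, 2021.

[16] J. C. Duchi, M. I. Jordan, M. J. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

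[17] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[18] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

[20] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.

# Supplementary Material

## A Proofs Omitted from the Main Text

### A.1 Proof of Proposition 1

LinUCB has regret $O(b\sqrt n\log 2H)$ on a user with $n$ visits [2]. Summing over users and applying Cauchy–Schwarz gives the first claim, which is the baseline of [1].

For the second, let every $\theta^u=e_1$ and let $B=\pm e_1^\top/(2\sqrt H)$ with a random sign. The two laws of the interaction have KL divergence $1/2$, hence total variation at most $1/2$. Each arm played is therefore wrong with probability at least $1/4$, and a wrong arm costs $1/\sqrt H$. ∎

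### A.2 Proof of Theorem 2

Take a $1/H$-net of the operator-norm unit ball with log-cardinality at most $E=ab\log3H$. Each net point $D'$ is an expert that suggests a maximizer of $\langle x,D'\alpha^{u_h}\rangle$. By (1), the expert nearest $D$ has total regret at most 2.

Let $\lambda=\sqrt{E/(8bH)}$. If $\lambda b>1/2$, the claimed bound exceeds $2H$ and is trivial, so assume otherwise.

The Kiefer–Wolfowitz theorem [3, Theorem 21.1] gives a distribution on $\mathcal A_h$ whose second-moment matrix $\Sigma$ has range $\operatorname{span}\mathcal A_h$ and satisfies $x^\top\Sigma^+x\le b$ on $\mathcal A_h$. Play from it with probability $\lambda b$. Otherwise follow an expert drawn in proportion to its weight, with all weights initially 1.

Let $\Sigma_h$ be the second-moment matrix of the resulting arm. Multiply the weight of an expert suggesting $x$ by $e^{cX_h}$, where $c=\lambda x^\top\Sigma_h^+x_h\in[-1,1]$.

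Write $\mu_h(x)$ for the mean reward of $x$. Given the past, $\mathbb E[cX_h]=\lambda\mu_h(x)$. Subgaussianity and the inequality $e^t\le1+t+t^2$ for $t\le3/2$ give

$$\mathbb Ee^{cX_h}\le\mathbb Ee^{c\mu_h(x_h)+c^2/2}\le1+\lambda\mu_h(x)+3\lambda^2x^\top\Sigma_h^+x .$$

The weighted average of $x^\top\Sigma_h^+x$ over experts is at most $b/(1-\lambda b)\le2b$. By Jensen's inequality, the logarithm of the total weight grows in expectation by at most $\lambda\bar\mu_h+6\lambda^2b$, where $\bar\mu_h$ is the weighted mean reward of the experts.

The agent's mean reward is at least $\bar\mu_h-2\lambda b$. Comparing the final total weight with that of the nearest expert yields

$$R_H\le E/\lambda+8\lambda bH+2=2\sqrt{8bHE}+2. \qquad ∎$$

### A.3 Proof of Theorem 3

We may assume $Q\ge L$, $\rho<1$ and $d\le H$, since the bound is trivial when $d>H$. We analyze the agent without its cap on questions. The number of surveyed users is then a sum of independent Bernoulli variables with mean at most $Q/2$, because $\sum_u\sqrt{n_u}\le\sqrt{UH}$. It exceeds $Q$ with probability at most $e^{-Q/6}\le1/H$.

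Call a list *valid* if it has at most $J$ measurements, all entries are multiples of $1/d$, and each measurement satisfies

$$\|\phi\|\le H,\qquad|\langle\phi,w\rangle-f|\le2 .$$

For a valid list, completing the square gives

$$\|w-\hat w\|_V^2\le\|w\|^2+\sum(\langle\phi,w\rangle-f)^2\le d+4J\le r_0^2. \tag{2}$$

Hence any two plausible arms satisfy $|\langle z_h(x-x'),w\rangle|\le2\omega(x-x')$. In particular,

$$|(N_uw)_i|\le2W_u\quad\text{for all }i. \tag{3}$$

At any time within an epoch, define

$$\tilde\beta_u=\min\{\beta^u,t_u\},\qquad m_u=\tilde\beta_uW_u=\min\{\beta^uW_u,K\sqrt{n_u}\},\qquad m=\sum_um_u .$$

**Step 1: reward noise.** Given the past and all survey variables, $y$ and $y'$ have means $\langle x^1-x^2,B\theta^u\rangle$ and $\langle x^3-x^4,B\theta^u\rangle$. Their centered versions are 6-subgaussian. Indeed, the noise contributes a factor of at most $e^{8\lambda^2}$ to the moment generating function at $\lambda$, and by Hoeffding's lemma so does the choice of $I_h$.

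By Azuma's inequality and a union bound over start times, end times and coordinates, with probability at least $1-1/H$ we always have

$$\Big|g_i-\sum_u\beta^u(N_uw)_i\Big|\le6\sqrt{2HL}. \tag{4}$$

We use two facts about ridge regression [2, Theorem 2 and Lemma 11]. Take regularizer 4, conditionally 6-subgaussian noise, and a parameter of norm at most 1, and write $\ell=\log(\det S/\det 4I)$.

- With probability at least $1-e^{-L}$, the estimation error in the $S$-norm is at most $6\sqrt{\ell+2L}+2$ at all times.
- The regressors satisfy $\sum\min\{1,\|v\|_{S^{-1}}^2\}\le2\ell$, where each $S$ is taken before its update.

Here $\|v\|\le2$, so $\|v\|_{S^{-1}}\le1$ and $\ell\le bL$. A union bound over users and start times shows that, with probability at least $1-1/H$, we always have

$$\|\hat\theta_u-B\theta^u\|_{S_u}\le13\sqrt{bL}. \tag{5}$$

Also, by Cauchy–Schwarz over the rounds of user $u$ in an epoch,

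$$\sum2\omega'(x^3-x^4)\le26\sqrt{bL}\sqrt{2bLn_u}\le\Lambda\sqrt{n_u}. \tag{6}$$

Suppose the list is valid and (5) holds. Since $\beta^u>0$, the optimal arm maximizes $\langle z_h(x),w\rangle$, so it is plausible by (2) and (5). The mean rewards of any two plausible arms differ by at most

$$\min\{2\beta^u\omega(x^1-x^2),\ 2\omega'(x^3-x^4)\}.$$

Summing over rounds and using (6) and $\Lambda\le K$, we obtain

$$\text{regret so far in the epoch}\le2m,\qquad \beta^u|(N_uw)_i|\le\Lambda\sqrt{n_u}. \tag{7}$$

**Step 2: survey noise.** Condition on $(I_h,\eta_h)_{h\le H}$. Fix a valid list, a start time and an end time. Run steps 1–4 of the algorithm between these times without ending the epoch. This run does not use the survey. Hence $W_u,N_u,t_u$ are deterministic, and the variables $\hat\beta_u=\hat\beta_u(t_u)$ are independent with means $\tilde\beta_u$.

Since $W_u\le2r_0n_u$ and $K\ge2r_0$, we have $t_u\ge1/H$. Thus $1/\gamma(\tau)\le2t_uL$ for $\tau\le t_u$. Put

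$$G_u=\sqrt{n_u}/p_u=\max\{\sqrt{n_u},\ 2\sqrt{UH}/Q\}.$$

Because $1\le Q\le U$, we have $(1+\sigma)G_u\le2\Phi$ and $\sum_uG_u\sqrt{n_u}\le3UH/Q$. Using $t_uW_u\le K\sqrt{n_u}$, we get

$$|\hat\beta_u|W_u\le2KL(1+\sigma)G_u\le4M,$$

$$\mathbb E\hat\beta_u^2W_u^2=\frac{W_u^2}{p_u}\int_0^{t_u}\frac{\mathbf 1\{\tau\le\beta^u\}+\sigma^2}{\gamma(\tau)}\,d\tau\le2KLG_u\big(m_u+\sigma^2K\sqrt{n_u}\big).$$

These second moments sum to at most $4Mm+6M^2$. For fixed weights with $|c_u|\le W_u$, Bernstein's inequality gives, with probability at least $1-2e^{-J^2}$,

$$\Big|\sum_u(\hat\beta_u-\tilde\beta_u)c_u\Big|\le J\sqrt{8Mm+12M^2}+6MJ^2\le\frac m{32\Delta}+74\Delta MJ^2\le\frac{m+\Gamma}{32\Delta}.$$

We apply this with $c_u=W_u$ and, using (3), with $c_u=(N_uw)_i/2$ for each $i$.

Each entry of a valid measurement has absolute value at most $3H^2$, so it takes at most $7H^3$ values. The number of choices of list, times and weights is at most

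$$(J+1)(7H^3)^{(d+1)J}H^2(d+1)\le e^{J^2/2}$$

for large $C$. Every actual epoch with a valid list is one of the runs just considered. Thus, with probability at least $1-1/H$, throughout all such epochs,

$$|\hat m-m|\le\frac{m+\Gamma}{32},\qquad \Big|(\hat Nw)_i-\sum_u\tilde\beta_u(N_uw)_i\Big|\le\frac{m+\Gamma}{16\Delta}. \tag{8}$$

**Step 3: each new measurement is valid.** Assume (4), (5) and (8). Consider the end of an epoch whose list is valid and has fewer than $J$ measurements. Then $\hat m\ge\Gamma$, so (8) gives $m\le2\hat m$.

If $\tilde\beta_u\ne\beta^u$, then $m_u=K\sqrt{n_u}$. By (7), the total error from truncation is therefore

$$\sum_u(\beta^u-\tilde\beta_u)|(N_uw)_i|\le\frac\Lambda Km\le\frac{\hat m}{8\Delta}.$$

The error in (4) is at most $\Gamma/(8\Delta)\le\hat m/(8\Delta)$. The second error in (8) is at most $\hat m/(4\Delta)$. Adding the three gives

$$|g_i-(\hat Nw)_i|\le\frac{\hat m}{2\Delta}.$$

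The unrounded measurement thus has error at most 1. Rounding adds at most $\|w\|/(2\sqrt d)+1/(2d)\le1$.

For the norm, $|\hat\beta_u|\le4L\Phi$ gives $\|\hat N_i\|\le8HL\Phi$. The unrounded vector has norm at most $16\Delta HL\Phi/\Gamma\le H/2$, and rounding moves it by at most $1/2$. So the extended list is valid.

**Step 4: there are few epochs.** By construction, $\operatorname{tr}(N_uV^{-1/2})=W_u/r_0$. Hence $\operatorname{tr}(\hat NV^{-1/2})=\hat m/r_0$, and the chosen diagonal entry is at least $\hat m/\Delta$.

The unrounded vector therefore has $V^{-1}$-norm at least 2. Since $V\succeq I$, the rounded vector has $V^{-1}$-norm at least 1, so appending it at least doubles $\det V$. A valid list has $\det V\le(1+JH^2)^d<2^J$. By induction, all lists are valid and have fewer than $J$ measurements.

Until an epoch ends we have $\hat m<\Gamma$, so $m\le2\Gamma$ by (8). By (7), each epoch has regret at most $4\Gamma+2$, including its last round. The four failure events have total probability at most $4/H$. Therefore

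$$R_H\le J(4\Gamma+2)+8=O\big(b\,d^{15/2}L^{13/2}\,\Phi\big). \qquad ∎$$

### A.4 Proof of Lemma 6

**The sampler.** Let $\delta=k^{-3}$. Add independent uniform $[0,1)$ variables to all coordinates of an input sample, divide by $q$, and reduce modulo 1 into $[-\frac12,\frac12)$. Call the result $(v,t)\in\mathbb R^k\times\mathbb R$.

The vector $v$ is uniform on the cube. On uniform input, $t$ is uniform and independent of $v$. On LWE input, $t$ equals $\langle s,v\rangle$ modulo 1, up to an error of at most $(k^2+k+1)/q\le\delta$.

Write $v=r\bar v$ with $r=2\|v\|_\infty$. Then $r$ is independent of $\bar v$ and has density $kr^{k-1}\le k$ on $[0,1]$. Discard the sample if $r<1/2$ or $2\delta<|t|<9\delta$. Otherwise output

$$\alpha\propto(\operatorname{vec}(\bar v\bar v^\top),1),\qquad Y=\begin{cases}-1,&|t|\le2\delta,\\+1,&|t|\ge9\delta.\end{cases}$$

The claims for uniform input follow at once. For LWE input, let $g=\langle s,\bar v\rangle$ and $w\propto(\operatorname{vec}(ss^\top),-50\delta^2)$. Then $\langle w,\alpha\rangle$ is a positive multiple of $g^2-50\delta^2$.

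**Properties 1 and 2.** If $Y=+1$, then $rg$ is at least $8\delta$ from the integers, so $|g|\ge8\delta$. If $Y=-1$, then $rg$ is within $3\delta$ of an integer, so $|g|\le6\delta$ or $|g|\ge1/2$.

This proves property 2 and shows that $|g^2-50\delta^2|\ge14\delta^2$. The normalizing factors of $\alpha$ and $w$ are at most $k$ and $2k^3$, which gives property 1.

**Property 3.** Only the case $|g|\ge1/2$ needs an argument. Given $\bar v$, the sample is kept with label $+1$ unless $r<1/2$ or $r|g|$ is within $10\delta$ of a positive integer. There are at most $2|g|$ relevant integers, and each excludes an interval of $r$ of length $20\delta/|g|$. The total probability is at most $2^{-k}+40k\delta\le1/(3k)$. Conditioning on being kept only increases the probability of the label $+1$.

**Property 4.** The variable $\langle s,v\rangle$ is symmetric, unimodal and supported in $[-k^2/2,k^2/2]$. Hence

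$$\Pr\big(|\langle s,v\rangle|\le\delta,\ r\ge\tfrac12\big)\ge2\delta/k^2-2^{-k}\ge k^{-5}.$$

On this event the sample is kept and $|g|\le2\delta$. This proves property 4 and also bounds the expected running time. ∎

### A.5 Proof of Lemma 7

If $F$ is a polynomial of degree less than $k$, the $2k$-th finite difference of $j\mapsto F(2j^2-1)$ vanishes. Centering this difference at $j=0$ gives

$$F(-1)=\sum_{j=1}^kc_jF(2j^2-1),\qquad c_j=2(-1)^{j+1}\binom{2k}{k+j}\Big/\binom{2k}{k}.$$

Give the point $2j^2-1$ mass $(1-\eta)/k+\eta c_j$. These masses are nonnegative because $|c_j|\le2$ and $\eta\le1/(3k)$. The identity shows that they sum to 1 and have the required moments. ∎

### A.6 Proof of Theorem 4

If $\varepsilon>1$ and $Q>k^{-6}U$, then $\rho\le2/\sqrt Q\le2k^3/\sqrt U$, and the hypothesis contradicts Proposition 1. We may therefore assume

$$\varepsilon\le1\quad\text{or}\quad Q\le k^{-6}U. \tag{9}$$

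We will build a predictor that takes labeled samples from Lemma 6 and a fresh vector $\alpha$, and outputs a sign $\hat c$ with

$$\Pr\big(\hat c\ne\operatorname{sign}\langle w,\alpha\rangle\big)\le k^{-5}/2\quad\text{for every secret}. \tag{10}$$

This suffices. Let $Y$ be the withheld label of $\alpha$. On uniform input, $\mathbb E[Y\mathbf 1\{\hat c=-1\}]\ge0$. On LWE input, properties 2 and 4 and (10) bound it above by $-k^{-5}/2$. Accepting with probability $(1+Y\mathbf 1\{\hat c=-1\})/2$ has advantage at least $k^{-5}/4$. The advantage remains at least $k^{-5}/5$ after truncating the sampler's running time and precision.

**Step 1: a random instance.** Fix a secret and its vector $w$, and let $A=I$ and $B=w^\top$. Set

$$n=\lfloor H/U\rfloor,\qquad\mu=k^{-13}/\sqrt n,\qquad\pi=k^{-6}\rho/4,\qquad\beta_0=4^{-k}.$$

Each user visits $n$ times in a fixed order. Any leftover rounds come last, and we ignore them.

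Independently for each user, draw $\alpha^u$ from Lemma 6 and make her *active* with probability $\pi$.

- An inactive user has $\beta^u=\beta_0$.
- An active user has $\beta^u=\mu\psi_u/\langle w,\alpha^u\rangle$. Here $\psi_u=-1$ if $\langle w,\alpha^u\rangle<0$, and $\psi_u\sim\nu_{\eta(\alpha^u)}$ otherwise.

By property 1 and $|\psi_u|\le2k^2$, all ratings lie in $(0,1]$. Thus $\theta^u=\beta^u\alpha^u$ is a legal instance. The target parameter $\vartheta_u=B\theta^u$ always satisfies $\sqrt n|\vartheta_u|\le k^{-10}$, and $|\vartheta_u|\ge\mu$ for active users.

Give each user a reward tape $Z^u\sim\mathcal N(\vartheta_u\mathbf 1,I_n)$. Playing $x\in\{\pm1\}$ on her $i$-th visit returns $xZ_i^u$, which has the correct law. Let $\mathcal D=(\alpha^u,Z^u)_{u\le U}$.

Call $\mathcal D$ *typical* if $|\sum_iZ_i^u|\le k\sqrt n$ for all $u$. This fails with probability at most $2Ue^{-(k-1)^2/2}\le2^{-k}$. On a typical tape, the likelihood ratio $\exp(\vartheta\sum_iZ_i^u-n\vartheta^2/2)$ lies within a factor $e^{2k^{-9}}$ of 1 for every possible $\vartheta$. Given typical $\mathcal D$, the users' ratings and activity indicators are independent across users, and $u$ is active with probability

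$$\pi_u\in[\pi/2,\,2\pi].$$

**Step 2: low regret forces accuracy on the whole population.** Let $\mathrm{err}_u$ be the fraction of $u$'s visits on which the agent does not play $\operatorname{sign}\langle w,\alpha^u\rangle$. Let $\mathrm{err}$ be its average over all users.

Fix typical $\mathcal D$ and the agent's coins. Given the ratings, a transcript of questions and answers has probability $\prod_u\ell_u(\beta^u)$, where $\ell_u$ is the product of the probabilities of $u$'s answers.

After further conditioning on the transcript, an unquestioned user is thus still active with probability $\pi_u$. If $\varepsilon\le1$, every user is active with probability at least $\pi_u/e$. By (9), all but $k^{-6}U$ users are active with probability at least $\pi/6$.

The errors are determined by what we have conditioned on, and each error on an active user costs at least $2\mu$. Averaging over the instance gives

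$$k^{-26}\rho\sqrt{UH}\ \ge\ 2\mu nU\,\frac\pi6\,\big(\mathbb E\,\mathrm{err}-k^{-6}-2^{-k}\big).$$

Since $n\ge H/(2U)$, the coefficient on the right is at least $k^{-19}\rho\sqrt{UH}/17$. Hence $\mathbb E\,\mathrm{err}\le2k^{-6}$.

**Step 3: the answers can be simulated.** In the *masked run*, the tapes are unchanged but each user answers as if her data were $(\beta_0\alpha^u,\beta_0)$. This run can be carried out from $\mathcal D$ alone. Fix typical $\mathcal D$ and the agent's coins, and let $P_1$ and $P_0$ be the honest and masked laws of the transcript. They are equal if $Q=0$. For $Q\ge1$ we claim

$$\operatorname{TV}(P_0,P_1)\le2\pi\min\{Q,\sqrt Q/\sigma\}\le k^{-6}. \tag{11}$$

The last inequality follows from $\rho\le2\max\{1/Q,\sigma/\sqrt Q\}$.

For the first term in the minimum, couple the two runs until an active user is questioned. The masked run is independent of who is active, so this happens with probability at most $2\pi Q$.

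For the second term, assume $\varepsilon<\infty$. We have $P_1=P_0\prod_u(1+\pi_uF_u)$, where $1+F_u$ is the average of $\ell_u(\beta)/\ell_u(\beta_0)$ over the law of $\beta^u$ given $\mathcal D$ and that $u$ is active. Privacy gives $F_u\in[-c_-,c_+]$, with

$$c_-=1-e^{-\varepsilon},\qquad c_+=e^\varepsilon-1,\qquad c_-c_+=\sigma^{-2}.$$

Also $F_u=0$ unless $u$ is questioned. Therefore

$$F_u^2\le\sigma^{-2}\,\mathbf 1\{u\text{ is questioned}\}+(c_+-c_-)F_u .$$

Let $P_{-u}=P_1/(1+\pi_uF_u)$, the law of the transcript when only $u$ is masked. Both are probability measures, so $\mathbb E_{-u}F_u=0$. They give the same probability to $u$ being questioned, because the two runs agree until then. Hence

$$\mathbb E_1\log(1+\pi_uF_u)\le\pi_u\mathbb E_1F_u=\pi_u^2\,\mathbb E_{-u}F_u^2\le\frac{4\pi^2}{\sigma^2}P_1(u\text{ is questioned}).$$

Summing over $u$ gives $\operatorname{KL}(P_1\|P_0)\le4\pi^2Q/\sigma^2$, and Pinsker's inequality proves (11). Accounting for atypical $\mathcal D$, the masked run has $\mathbb E\,\mathrm{err}\le4k^{-6}$.

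**Step 4: the rewards can be simulated.** The predictor assigns the fresh vector $\alpha$ to a uniformly random user $u^*$ and gives her a standard Gaussian tape. For every other user, it draws a labeled sample $(\alpha^u,Y_u)$ and a Gaussian tape whose coordinates have a common mean. That mean is $0$ with probability $1-\pi$. Otherwise it is $\mu\psi$, where $\psi=-1$ if $Y_u=-1$ and $\psi\sim\nu_0$ if $Y_u=+1$.

The predictor performs the masked run and outputs the arm played on a uniformly random visit of $u^*$. None of this requires $w$.

We compare its data with $\mathcal D$, given $u^*$ and all recommendations. Replacing a mean $\vartheta$ by zero changes a tape's law by at most $\sqrt n|\vartheta|$ in total variation. This costs at most $k^{-10}$ for $u^*$, and at most $U\sqrt n\beta_0\le2^{-k}$ for all inactive users together. For an active user with $\langle w,\alpha^u\rangle<0$, the two laws coincide by property 2.

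For an active user with $\langle w,\alpha^u\rangle>0$, the two laws of $\psi$ are $\nu_\eta$ and $(1-\eta)\nu_0+\eta\delta_{-1}$, with $\eta=\eta(\alpha^u)$. Put $G=\sum_iZ_i^u/\sqrt n$. The density of either tape law relative to $\mathcal N(0,I_n)$ is

$$\mathbb E_\vartheta\, e^{\sqrt n\vartheta G-n\vartheta^2/2}=\sum_{j\ge0}\mathbb E[(\sqrt n\vartheta)^j]\,\frac{\mathrm{He}_j(G)}{j!},$$

where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. By Lemma 7, the terms with $j<k$ agree. The total variation distance is therefore at most

$$\frac12\Big(\sum_{j\ge k}\frac{4k^{-20j}}{j!}\Big)^{1/2}\le4^{-k}.$$

Summing over users, the simulated data are within $k^{-10}+2\cdot2^{-k}\le k^{-6}$ of $\mathcal D$. On $\mathcal D$ itself, $u^*$ is independent of the run, so the prediction error equals $\mathbb E\,\mathrm{err}\le4k^{-6}$. The predictor thus errs with probability at most $5k^{-6}\le k^{-5}/2$, which proves (10). ∎

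### A.7 Proof of Corollary 5

Take $k=\lceil H^{c/30}\rceil$. For large $H$ we have $H\le2^k$ and $k^2+1\le H^c$, and the distinguisher of Theorem 4 has size polynomial in $k$. Under LWE, the hypothesis of that theorem must therefore fail for all large $H$. Together with Proposition 1, this gives an instance with

$$R_H\ge\max\{\sqrt H/4,\ k^{-26}\rho\sqrt{UH}\}\ge k^{-26}\Phi/2\ge\Phi/H^c .$$

Under subexponential LWE, we may assume $c_0\le1$ and take $k=\lceil(\log H)^{2/c_0}\rceil$. Then $H\le2^k$, and the distinguisher has size $\operatorname{poly}(H)\le2^{k^{c_0}}$ for large $H$. The same argument gives $R_H\ge k^{-26}\Phi/2$ with $a=k^2+1$. ∎
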